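\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\B}{\mathbb{B}}

\title{On the Computational Intelligibility of Tree Ensembles with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nine standard XAI queries are known to be tractable for decision trees and {\sf NP}-hard for random forests and boosted trees. We refine this gap using the \emph{margin} $\gamma$ of the ensemble, i.e., the share of the vote separating positive from negative instances. For every fixed margin, five of the queries, including the derivation of a prime implicant explanation, are answered in deterministic polynomial time, \emph{whatever the number, depth and weights of the trees}. Three more are polynomial when the depth is logarithmic, and quasi-polynomial otherwise. The polynomials have degree $O(1/\gamma)$, which is optimal under the Exponential Time Hypothesis. The ninth query, counting, is quasi-polynomial, and under the same hypothesis it is not polynomial for any fixed $\gamma<1$. For Boolean multilayer perceptrons, all nine queries remain {\sf NP}-hard with a constant margin.
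\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{When can a forest be questioned as easily as a tree?} \citet{A21} measure the intelligibility of a family of classifiers by the explanation and verification queries that it supports in polynomial time. For nine queries taken from \citep{A20}, their main result is an all-or-nothing gap. Decision trees support all nine. Six other families, among them random forests, boosted trees and Boolean multilayer perceptrons, support none unless {\sf P = NP}.

Later work has looked for the source of this hardness. Recognizing a prime implicant explanation of a random forest is ${\sf D}^{\sf P}$-complete \citep{IM21}, and explanation problems stay hard when the trees have constant size \citep{O24,B25,Am26}. Several of them become polynomial when the \emph{number} of trees is fixed \citep{O24,B25}, with a degree that grows with this number.

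This paper shows that, for most of the queries, the number of trees can be left unbounded. It is enough that the vote be decisive. Say that an ensemble has margin $\gamma$ if the share of the vote won by any positive instance exceeds the share won by any negative instance by at least $\gamma$. A decision tree has margin $1$, and a random forest of $m$ trees always has margin $1/m$. The two sides of the gap of \citet{A21} are thus the ends of a scale, and we study the complexity of the nine queries along it. Table~\ref{table:summary} gives the outcome for a fixed margin.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & No margin assumed & \multicolumn{2}{c}{Fixed margin $0<\gamma<1$ (this paper)}\\
XAI queries & \citep{A21} & any depth & logarithmic depth\\
\midrule
DPI, EIN, IMA, IIR, IMO & {\sf NP}-hard & polynomial & polynomial\\
EMC, ECO, MCP & {\sf NP}-hard & quasi-polynomial & polynomial\\
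CIN & {\sf NP}-hard & quasi-polynomial$^\dagger$ & quasi-polynomial$^\dagger$\\
\bottomrule
\end{tabular}
\caption{Random forests and boosted trees with any number of trees. For EIN, the entries refer to the delay. $^\dagger$Not polynomial under the Exponential Time Hypothesis.}\label{table:summary}
\end{table}

The main contribution is the following fact. From an ensemble with margin $\gamma$ and at most $s$ leaves per tree, one can compute a set of at most $s^{2/\gamma}$ instances that meets each nonempty class. This number depends neither on the number of trees nor on the number of features. The ensemble is not compiled into a single tree, and we will see that no such compilation could give a polynomial bound.

One entry of the table is not settled. We do not know whether EMC, ECO and MCP are polynomial at arbitrary depth. For the first two we give a polynomial-time approximation scheme in that case.

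Section~\ref{sec:formal} fixes notation and states the published results that we use. Section~\ref{sec:classifiers} introduces margins, and Section~\ref{sec:queries} recalls the queries. The results are stated, proved and compared with earlier work in Section~\ref{sec:complexity}. Section~\ref{sec:concl} lists what remains open.

\section{Formal Preliminaries}\label{sec:formal}

Let $\B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. An \emph{instance} is a vector $\vec y\in\B^n$ of values for the features $x_1,\dots,x_n$, and $\vec y^i$ is $\vec y$ with its $i$th coordinate flipped. Distances are Hamming distances. A \emph{term} is a consistent conjunction of literals, and $\overline\ell$ is the complement of the literal $\ell$. The \emph{sensitivity} of $f:\B^n\to\B$ is the maximum over $\vec y$ of the number of $i$ with $f(\vec y)\ne f(\vec y^i)$. The \emph{degree} of $f$ is that of the real multilinear polynomial agreeing with $f$ on $\B^n$.

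The Exponential Time Hypothesis (ETH) is used in the following form \citep{IPZ01}: for some $\eta>0$, the satisfiability of 3-CNF formulae with $k$ clauses cannot be decided in time $O(2^{\eta k})$.

The next four results are needed only for the upper bounds on counting.
\begin{itemize}
\item[(R1)] The degree of a Boolean function is at most the square of its sensitivity \citep{H19}.
\item[(R2)] In time polynomial in $n/\zeta$, one can construct a multiset of instances on which every nonconstant parity $(-1)^{\sum_{i\in S}x_i}$ has an average in $[-\zeta,\zeta]$ \citep{NN93}.
\item[(R3)] Suppose that a distribution over decision trees with at most $S$ leaves computes $f:\B^n\to\B$ with error at most $1/3$ on every instance. Then $f$ has a decision tree with $2^{O(\log^4 S\,\log^3 n)}$ leaves \citep{C23}.
\item[(R4)] If $f$ has a decision tree with $S$ leaves, a decision tree for $f$ can be built with $n^{O(\log S)}$ steps and tests of the form ``is $f$ constant on the instances satisfying the term $t$, and with which value?''. This is the procedure of \citet{EH89}, run on the sample $\B^n$.
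\end{itemize}

\section{Tree Ensembles and Margins}\label{sec:classifiers}

\paragraph{Tree Ensembles.}
No feature is tested twice on a branch of a decision tree. We identify each leaf with the term formed by the tests leading to it. A \emph{weighted family} consists of decision trees $T_1,\dots,T_m$ and positive rationals $\alpha_1,\dots,\alpha_m$ of sum $1$. It defines a \emph{score} and an \emph{ensemble} $B$ by
\[
\sigma(\vec y)=\sum_{j=1}^m\alpha_jT_j(\vec y),\qquad B(\vec y)=1\iff\sigma(\vec y)>\tfrac12 .
\]
These are the boosted trees of \citet{A21}. Random forests are the case $\alpha_j=1/m$. We write $s$ for the largest number of leaves of a tree and $d$ for the largest depth. We assume $d\ge1$, so that $2\le s\le2^d$.

\paragraph{Margins.}
\begin{definition}[Margin]
Let $0<\gamma\le1$. The ensemble $B$ \emph{has margin} $\gamma$ if $\sigma(\vec y)-\sigma(\vec y')\ge\gamma$ whenever $B(\vec y)=1$ and $B(\vec y')=0$.
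\end{definition}

This holds in particular when $|2\sigma(\vec y)-1|$, the absolute value of the voting margin of \citet{S98}, is at least $\gamma$ on all of $\B^n$. Conditioning all the trees on a term preserves the margin and increases neither $s$ nor $d$.

\begin{example}
Let $n\ge3$, and for $j\in[n]$ let $T_j$ represent $\bigwedge_{i\ne j}x_i$. The random forest $\{T_1,\dots,T_n\}$ represents $\bigwedge_{i}x_i$. None of its trees is equivalent to it, and it has margin $1-1/n$.
\end{example}

Our algorithms receive a rational $\gamma$ and are promised that $B$ has margin $\gamma$. The input size $N$ accounts for $n$, the nodes of the trees, and the bits of $\gamma$ and of the $\alpha_j$. The notation $O^*$ hides a fixed polynomial in $N$ and $1/\gamma$. \emph{Logarithmic depth} means $d=O(\log N)$.

\paragraph{Guarded Sets.}
Let $\lambda_j(\vec y)$ be the leaf of $T_j$ reached by $\vec y$, and put
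\[
q_i(\vec y)=\sum_{j\,:\,x_i\text{ is tested in }\lambda_j(\vec y)}\alpha_j .
\]
A set $F\subseteq\B^n$ is \emph{$\gamma$-guarded} by the weighted family if $q_i(\vec y)\ge\gamma$ whenever $\vec y\in F$ and $\vec y^i\notin F$. The following observation goes back to \citet{N91}.

\begin{lemma}\label{lem:guard}
If $B$ has margin $\gamma$, then both classes of $B$ are $\gamma$-guarded.
\end{lemma}
\begin{proof}
A tree that does not test $x_i$ on $\vec y$ votes alike on $\vec y$ and $\vec y^i$. Hence $|\sigma(\vec y)-\sigma(\vec y^i)|\le q_i(\vec y)$.
\end{proof}

\section{The XAI Queries}\label{sec:queries}

The queries are those of \citet{A21}. Besides the classifier, they take as input an instance $\vec x$, a class $c\in\B$, a term $t$ or a feature $x_i$.

\begin{description}
\item[EMC] (minimum-cardinality explanations). Among the instances $\vec y\le\vec x$ (coordinatewise) in the class of $\vec x$, enumerate those with the fewest ones.
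\item[DPI] (prime implicant explanation). Find a subset-minimal term satisfied by $\vec x$ whose models all belong to the class of $\vec x$.
\item[ECO] (counterfactual explanations). Enumerate the instances of the other class that are nearest to $\vec x$.
\item[CIN] (counting). Count the instances of class $c$.
\item[EIN] (enumeration). Enumerate the instances of class $c$.
\item[IMA] (mandatory or forbidden features). Decide whether all, or none, of the instances of class $c$ satisfy $t$.
\item[IIR] (irrelevant features). Decide whether class $c$ is closed under flipping $x_i$.
\item[IMO] (monotone or anti-monotone features). Decide whether class $c$ is closed under setting $x_i$ to $1$, or to $0$.
\item[MCP] (closeness to a prototype). Compute the largest distance from $\vec x$ to an instance of its class.
\end{description}

For the enumeration problems, the suffix [1] denotes the task of producing one solution or reporting that there is none. The \emph{cost} of a candidate explanation is its number of ones for EMC, and its distance to $\vec x$ for ECO.

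\section{On the Intelligibility of Ensembles with a Margin}\label{sec:complexity}

The first three propositions treat the three rows of Table~\ref{table:summary}. The fourth shows that the dependence on $\gamma$ is optimal and that the results do not carry over to perceptrons. All algorithms are deterministic.

\begin{proposition}\label{prop:five}
For ensembles with margin $\gamma$, DPI and IMA can be solved in time $O^*(s^{2/\gamma})$, EIN with delay $O^*(s^{2/\gamma})$, and IIR and IMO in time $O^*(s^{4/\gamma})$.
\end{proposition}

\begin{proof}
There are three parts. We first define a search tree whose nodes share a unit of mass. We then show that every nonempty guarded set contains an instance of large mass. Finally, we answer the queries. The first two parts apply to any weighted family with at most $s$ leaves per tree, and to any $\gamma\in(0,1]$.

\medskip\noindent\emph{First part: guides.}
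A \emph{guide} is a binary tree in which each node $v$ carries
\begin{itemize}
\item a term $t_v$;
\item a probability distribution $w_v$ on the disjoint union of the leaves of $T_1,\dots,T_m$, positive exactly on the leaves consistent with $t_v$;
\item a \emph{mass} $\pi_v\ge0$.
\end{itemize}
The root has the empty term and mass $1$. It gives weight $\alpha_j/s_j$ to each of the $s_j$ leaves of $T_j$.

Let $W_v(\ell)$ be the total $w_v$-weight of the leaves containing the literal $\ell$. A literal $\ell$ whose feature does not occur in $t_v$ is \emph{eligible} at $v$ if
\[
W_v(\ell)\le W_v(\overline\ell)\qquad\text{or}\qquad W_v(\ell)\le\gamma/5 .
\]
Each node is either terminal or branches on an eligible literal $\ell$. In the latter case, put
\[
a=W_v(\overline\ell),\qquad b=W_v(\ell),\qquad u=\min\{b/\gamma,\,1/2\},\qquad\beta=\lfloor1/u\rfloor,
\]
with $\beta=1$ if $u=0$. The two children are as follows.
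\begin{itemize}
\item The \emph{default} child has term $t_v\wedge\overline\ell$ and mass $\pi_v/(1+2u)$. Leaves containing $\ell$ get weight $0$.
\item The \emph{exception} child has term $t_v\wedge\ell$ and mass $\pi_v\cdot2u/(1+2u)$. Leaves containing $\overline\ell$ get weight $0$, and the weights of the leaves containing $\ell$ are multiplied by $\beta$.
\end{itemize}
In both children the weights are then rescaled to sum to $1$. This is possible because every term is consistent with some leaf. The multiplicative update, and the potential used below, are in the style of the Winnow algorithm \citep{L88}.

Call $v$ \emph{heavy} if $\pi_v\ge s^{-2/\gamma}$. The mass of a node is the sum of the masses of its children, so there are at most $s^{2/\gamma}$ heavy terminal nodes. To find them, let $M=s^{\lceil2/\gamma\rceil}$ and expand only the nodes of mass at least $1/M$. There are at most $M$ of these on each of the at most $n+1$ levels. The terminal nodes among them include all the heavy ones, and the others do no harm in what follows.

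The numbers involved stay short. An exception step with $u>0$ multiplies the mass by some $p\le\min\{2u,1/2\}$, so $\beta\le1/u\le p^{-2}$. The product of the factors $\beta$ on the path to an expanded node is therefore at most $M^2$. Up to a common scaling, each leaf of $T_j$ thus has weight $\alpha_j/s_j$ times an integer in $[0,M^2]$. All weights and masses consequently have length polynomial in $N$ and $1/\gamma$. With a polynomial-time rule for choosing $\ell$, the search takes time $O^*(s^{2/\gamma})$.

\medskip\noindent\emph{Second part: guarded sets contain heavy instances.}

\begin{claim}\label{cl:heavy}
Let $v$ be a node of a guide and let $\vec y$ satisfy $t_v$. Suppose that $q_i(\vec y)\ge\gamma$ for every feature $x_i$ assigned by an exception step on the path to $v$. Then $v$ is heavy.
\end{claim}

For a node $v'$ on this path, define
\[
\Phi_{v'}=\prod_{j=1}^m\left(\frac{w_{v'}(\lambda_j(\vec y))}{\alpha_j}\right)^{\alpha_j}.
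\]
At the root, $\Phi\ge1/s$. By the weighted inequality of arithmetic and geometric means, $\Phi_{v'}\le\sum_jw_{v'}(\lambda_j(\vec y))\le1$. It is therefore enough to show that $\pi\,\Phi^{2/\gamma}$ never decreases along the path, since then $\pi_v\ge\pi_v\Phi_v^{2/\gamma}\ge s^{-2/\gamma}$. Note that $\vec y$ satisfies every term on the path, so no leaf $\lambda_j(\vec y)$ ever gets weight $0$.

A default step multiplies $\Phi$ by $1/(1-b)\ge e^b$. It thus multiplies $\Phi^{2/\gamma}$ by at least $e^{2u}\ge1+2u$, which makes up for the loss of mass.

Consider an exception step on a literal $\ell$ over $x_i$. As $\vec y$ satisfies $\ell$, the leaves $\lambda_j(\vec y)$ that test $x_i$ contain $\ell$. Their trees have total coefficient $q_i(\vec y)\ge\gamma$, and in particular $b>0$. So $\Phi$ is multiplied by $\beta^{q_i(\vec y)}/Z\ge\beta^\gamma/Z$, where $Z=1-a-b+\beta b$ is the total weight before rescaling. We must check that
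\begin{equation}\label{eq:step}
\frac{(1+2u)\,Z^{2/\gamma}}{u\beta^2}\le2 .
\end{equation}
\begin{itemize}
\item Suppose $b\ge\gamma/2$. Then $u=1/2$ and $\beta=2$. Eligibility gives $a\ge b$, so $Z\le1$ and the left side of~\eqref{eq:step} is at most $1$.
\item Suppose $b<\gamma/2$. Then $b=\gamma u$ and $\beta\ge2$, so $\tau=\beta u$ lies in $[\beta/(\beta+1),1]\subseteq[2/3,1]$. On this interval $e^\tau\le3\tau$, by convexity and the values at the endpoints. Using $Z\le\exp(\gamma\tau-\gamma u-a)$ and $1+2u\le e^{2u}$, the left side of~\eqref{eq:step} is at most
\[
\frac{e^{2\tau}}{\tau^2}\,u\,e^{-2a/\gamma}\le9u\,e^{-2a/\gamma}.
\]
If $b\le\gamma/5$, this is at most $9/5$. Otherwise $a\ge b$, and it is at most $9ue^{-2u}\le9/(2e)<2$.
\end{itemize}
This proves Claim~\ref{cl:heavy}.

\begin{claim}\label{cl:hit}
There is a set of at most $s^{2/\gamma}$ instances that meets every nonempty $\gamma$-guarded set. A list containing it can be computed in time $O^*(s^{2/\gamma})$.
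\end{claim}

Use the guide that treats $x_1,\dots,x_n$ in order and branches on whichever of $x_i,\overline x_i$ has the smaller weight $W_v$, taking $x_i$ in case of a tie. The terms of its terminal nodes are instances. We show that the heavy ones form the required set.

Let $F$ be nonempty and $\gamma$-guarded. Walk down from the root. Go to the default child whenever some member of $F$ satisfies its term, and to the exception child otherwise. The current term always has a model in $F$, so the walk ends at some $\vec y\in F$. If $x_i$ was assigned by an exception step, then $\vec y^i$ satisfies the term of the default child that was rejected. Hence $\vec y^i\notin F$, and $q_i(\vec y)\ge\gamma$. By Claim~\ref{cl:heavy}, $\vec y$ is heavy. This proves Claim~\ref{cl:hit}.

\medskip\noindent\emph{Third part: the queries.}
Let $\mathrm{Find}(t,c)$ be the task of returning an instance of class $c$ that satisfies the term $t$, or reporting that there is none. To solve it, condition $B$ on $t$ and evaluate the result on the list of Claim~\ref{cl:hit}. This is correct by Lemma~\ref{lem:guard}, and takes time $O^*(s^{2/\gamma})$.

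\begin{itemize}
\item {\bf DPI.} Start with the term describing $\vec x$ and examine its literals in turn. Delete a literal when the shorter term has no model in the other class, as decided by $\mathrm{Find}$. A literal that is kept remains necessary after later deletions, so the final term is minimal.

\item {\bf EIN.} Traverse the assignments of $x_1,\dots,x_n$ depth first, entering a partial assignment $t$ only if $\mathrm{Find}(t,c)$ succeeds. The delay is $O(n)$ calls.

\item {\bf IMA.} The term $t$ is forbidden if and only if $\mathrm{Find}(t,c)$ fails. It is mandatory if and only if $\mathrm{Find}(\overline\ell,c)$ fails for each literal $\ell$ of $t$.

\item {\bf IIR and IMO.} Let $B_0$ and $B_1$ be $B$ conditioned on $x_i=0$ and on $x_i=1$, and let
\[
F_c=\{\vec y\in\B^{n-1}:B_0(\vec y)=c,\ B_1(\vec y)=1-c\}.
\]
Class $c$ is closed under setting $x_i$ to $1$ if and only if $F_c=\emptyset$. It is closed under setting $x_i$ to $0$ if and only if $F_{1-c}=\emptyset$. Irrelevance is the conjunction of the two. Form one weighted family from the trees of $B_0$ and $B_1$, halving their coefficients. A flip that leaves $F_c$ changes the value of $B_0$ or of $B_1$. By Lemma~\ref{lem:guard}, $F_0$ and $F_1$ are $(\gamma/2)$-guarded by this family. Claim~\ref{cl:hit} decides their emptiness in time $O^*(s^{4/\gamma})$.\qedhere
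\end{itemize}
\end{proof}

\begin{proposition}\label{prop:three}
For ensembles with margin $\gamma$, the following hold.
\begin{enumerate}
\item The complete outputs of EMC, ECO and MCP can be computed in time $O^*(2^{7d/\gamma})$. Those of EMC and ECO can also be computed in time $O^*(s^{2/\gamma}\,2^{5k/\gamma})$, where $k$ is the optimal cost.
\item At any depth, the three outputs can be computed in time $O^*(N^{\lceil\ln(n+1)/\gamma\rceil})$.
\item At any depth and for $0<\varepsilon\le1$, a candidate explanation for EMC or ECO of cost at most $1+\varepsilon$ times the optimum can be found in time $N^{O(\gamma^{-1}\log(2/(\varepsilon\gamma)))}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each query reduces to listing the instances of a class $c$ that are nearest to a reference instance $\vec z$.
\begin{itemize}
\item {\bf ECO.} Take $\vec z=\vec x$ and $c=1-B(\vec x)$.
\item {\bf EMC.} Condition $B$ on the zeros of $\vec x$, and take $\vec z=\vec0$ and $c=B(\vec x)$.
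\item {\bf MCP.} Take for $\vec z$ the complement of $\vec x$, and $c=B(\vec x)$. The answer is $n$ minus the least distance.
\end{itemize}
Evaluating $B(\vec z)$ detects the case of distance $0$. For items 1 and 3, a call to $\mathrm{Find}$ detects an empty class. For item 2, an empty class simply yields no candidate. So assume that the least distance is $k\ge1$.

Call $\vec y$ \emph{$\vec z$-tight} if $q_i(\vec y)\ge\gamma$ whenever $y_i\ne z_i$. Every nearest instance $\vec y$ of class $c$ is $\vec z$-tight. Indeed, if $y_i\ne z_i$, then $\vec y^i$ is closer to $\vec z$, so it is not in class $c$ and Lemma~\ref{lem:guard} applies. Call a literal \emph{deviant} if $\vec z$ falsifies it. The next claim confines tight instances to few small subcubes, in the spirit of the container method \citep{KW82}.

\begin{claim}\label{cl:cont}
Given $\vec z$ and an integer $r\ge1$, one can list in time $O^*(s^{2/\gamma})$ terms with the following properties. Each leaves at most $5r/\gamma$ features unassigned. If $\vec y$ is $\vec z$-tight and every leaf $\lambda_j(\vec y)$ has at most $r$ deviant literals, then $\vec y$ satisfies one of them.
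\end{claim}

Cut every branch of every tree just after its $r$th deviant literal, if it has one. The trees still have at most $s$ leaves, and each leaf now has at most $r$ deviant literals. For $\vec y$ as in the claim, the leaves reached by $\vec y$ keep all their deviant literals, so $\vec y$ remains $\vec z$-tight.

Build a guide for the cut trees as follows. At $v$, branch on the first deviant literal $\ell$ over an unassigned feature such that $W_v(\ell)\le\gamma/5$. If there is none, $v$ is terminal. The weights $W_v(\ell)$ of all deviant literals sum to at most $r$, so a terminal node has at most $5r/\gamma$ unassigned features. On the path followed by $\vec y$, exception steps assign only features with $y_i\ne z_i$. By Claim~\ref{cl:heavy}, this path ends at a heavy terminal node. This proves Claim~\ref{cl:cont}.

\medskip\noindent\emph{Item 1.}
For $r=1,2,\dots$, evaluate $B$ on all models of the terms given by Claim~\ref{cl:cont}. Stop when $r=d$, or when an instance of class $c$ at distance at most $r$ has been seen. The leaves reached by a nearest instance have at most $\min\{d,k\}$ deviant literals, so round $\min\{d,k\}$ produces all nearest instances. The procedure stops at exactly that round. It takes time $O^*(s^{2/\gamma}2^{5\min\{d,k\}/\gamma})$, and $s\le2^d$.

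\medskip\noindent\emph{Item 2.}
Let $\vec y$ be a nearest instance, and let $D$ be any set of features on which it differs from $\vec z$. Tightness gives $\sum_{x_i\in D}q_i(\vec y)\ge\gamma|D|$. By averaging, some leaf $\lambda_j(\vec y)$ tests at least $\gamma|D|$ features of $D$. As in greedy set cover, it follows that for every $h$, some $h$ leaves reached by $\vec y$ test all but at most $e^{-\gamma h}k$ of the $k$ differing features.

For each $h$-tuple of leaves of the ensemble, let $\vec z'$ be obtained from $\vec z$ by making true all deviant literals of these leaves. There are at most $N^h$ tuples. For the tuple just described, $\vec z'$ differs from $\vec y$ in $k'\le e^{-\gamma h}k$ features, on all of which $\vec z$ also differs from $\vec y$. With $h=\lceil\ln(n+1)/\gamma\rceil$ we get $k'=0$. So every nearest instance is one of the $\vec z'$.

\medskip\noindent\emph{Item 3.}
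Take $h=\lceil\gamma^{-1}\ln(5/(\varepsilon\gamma))\rceil$ instead. For every $\vec z'$ and every $r\in[n]$, apply Claim~\ref{cl:cont} with reference instance $\vec z'$, and run $\mathrm{Find}(t,c)$ on each listed term $t$. Among the instances found and the $\vec z'$ of class $c$, return one nearest to $\vec z$. This takes time $O^*(N^hs^{4/\gamma})$.

For the right tuple, $k'\le\varepsilon\gamma k/5$ and $\vec y$ is $\vec z'$-tight. If $k'=0$, then $\vec z'$ is optimal. Otherwise, the choice $r=k'$ yields a term $t$ satisfied by $\vec y$ with at most $5k'/\gamma\le\varepsilon k$ unassigned features. Then $\mathrm{Find}(t,c)$ succeeds. Its output is within distance $\varepsilon k$ of $\vec y$, hence within distance $(1+\varepsilon)k$ of $\vec z$.
\end{proof}

Counting behaves differently. With margin $1$, a nonconstant ensemble is equivalent to each of its trees, so CIN is polynomial. Under ETH, this fails for every smaller margin.

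\begin{proposition}\label{prop:count}
For ensembles with margin $\gamma$, CIN can be solved in time $O^*(2^{O(d^2/\gamma^2)})$. For fixed $\gamma$, it can be solved in time $2^{O(\log^8N)}$ at any depth. Under ETH, for every fixed $\gamma<1$, it cannot be solved in time $2^{O((\log N)^{1.32})}$, even for random forests with margin $\gamma$ and depth at most $\log_2N$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Since $\sum_iq_i(\vec y)\le d$, Lemma~\ref{lem:guard} bounds the sensitivity of $B$ by $d/\gamma$. By (R1), its degree is at most $\Delta=\lfloor d^2/\gamma^2\rfloor$. The multilinear polynomial of $B$ has integer coefficients, so its Fourier coefficients are multiples of $2^{-\Delta}$. Their squares sum to at most $1$, so their absolute values sum to at most $2^\Delta$. Apply (R2) with $\zeta=2^{-2\Delta-2}$. The average of $B$ on the multiset is within $2^{-\Delta-2}$ of its average on $\B^n$. The latter is a multiple of $2^{-\Delta}$, and rounding recovers it.

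For the second bound, draw $O(1/\gamma^2)$ trees independently according to the $\alpha_j$. Compare their mean vote with the midpoint of the gap between positive and negative scores. By Hoeffding's inequality, this computes $B$ with error at most $1/3$, using trees with $s^{O(1/\gamma^2)}$ leaves. By (R3), $B$ has a decision tree with $2^{O(\log^7N)}$ leaves. Apply (R4), answering its tests with $\mathrm{Find}$, and count on the resulting tree.

\medskip\noindent\emph{Lower bound.} Let $\varphi$ be a 3-CNF formula with clauses $C_1,\dots,C_k$. By repeating clauses, assume $k=2^h$. Let $g:\B^k\to\B$ be computed by the complete binary tree of NAND gates of height $h$, and let $P$ be its multilinear polynomial. Each gate computes $1-P'P''$ from polynomials on disjoint variables. So the product of all $k$ variables has coefficient $\pm1$ in $P$.

Introduce numbers $r_1,\dots,r_k\in\{0,\dots,2k-1\}$, each written with $h+1$ new features. For $a\in\{0,\dots,k\}$, let
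\[
f_a(\vec x,\vec r)=g\bigl(C_1(\vec x)\wedge[r_1<a],\ \dots,\ C_k(\vec x)\wedge[r_k<a]\bigr).
\]
Put $p=a/(2k)$. By multilinearity, the number of models of $f_a$ is
\[
(2k)^k\sum_{\vec x}P\bigl(pC_1(\vec x),\dots,pC_k(\vec x)\bigr).
\]
The sum is a polynomial in $p$ of degree at most $k$. Up to sign, its coefficient of $p^k$ is the number of models of $\varphi$. Hence the $k+1$ counts decide the satisfiability of $\varphi$, by interpolation.

To represent $f_a$ by a forest, we use the randomized evaluation of NAND trees analyzed by \citet{SW86}, with one random bit per level. Given $\omega\in\B^h$, evaluate $g$ recursively. At a gate of height $j$, visit the child $\omega_j$ first, and skip the other child if the first has value $0$. Let $E_j^c$ be the largest expected number of inputs evaluated for a subformula of height $j$ and value $c$, when $\omega$ is uniform. Which children are visited depends only on their values and on $\omega_j$, which is independent of the bits used below. Therefore
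\[
E_0^0=E_0^1=1,\qquad E_j^0\le2E_{j-1}^1,\qquad E_j^1\le E_{j-1}^0+\tfrac12E_{j-1}^1 .
\]
Let $\mu=(1+\sqrt{33})/4$, so that $\mu^2=2+\mu/2$ and $\log_2\mu<0.754$. Induction gives $E_j^0\le2\mu^{j-1}$ and $E_j^1\le\mu^j$.

Let $T_\omega$ carry out this evaluation for $f_a$, except that it answers $0$ as soon as more than $4\mu^h/(1-\gamma)$ inputs of $g$ are needed. Each input costs at most $h+4$ tests, and repeated tests are omitted. So the $k$ trees $T_\omega$ have depth $O(h\mu^h)=O(k^{0.754})$. On a negative instance of $f_a$, all of them vote $0$. On a positive instance, Markov's inequality shows that a fraction at least $(1+\gamma)/2$ vote $1$. They thus form a random forest for $f_a$ with margin $\gamma$.

Pad a deepest tree with idle tests to make it complete, so that $d\le\log_2N$. The forest has size $N=2^{O(k^{0.754})}$ and is built within the same bound. Since $0.754\cdot1.32<1$, an algorithm for CIN running in time $2^{O((\log N)^{1.32})}$ would decide $\varphi$ in time $2^{o(k)}$.
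\end{proof}

For the last proposition, consider a Boolean multilayer perceptron, i.e., a layered network of linear threshold units. When the weights of its output unit are nonnegative and sum to $1$, we take the weighted sum entering this unit as its score, and define the margin as before.

\begin{proposition}\label{prop:hard}
Let $Q$ be any of EMC[1], DPI, ECO[1], CIN, EIN[1], IMA, IIR, IMO, MCP.
\begin{enumerate}
\item Under ETH, there is $\delta>0$ such that, whenever $1/\gamma$ is a large enough odd integer, $Q$ cannot be solved in time $O(N^{\delta/\gamma})$ for random forests with margin $\gamma$ and depth at most $\log_2N$.
\item $Q$ is {\sf NP}-hard for Boolean multilayer perceptrons with one hidden layer and margin $1/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
We adapt the reductions of \citet{A21}. Let $\varphi$ be a conjunction of $k$ constraints in which each of $x_1,\dots,x_n$ occurs, and let $z$ be a new feature. Put
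\[
f=\overline z\wedge\varphi,\qquad f'=f\vee(z\wedge x_1\wedge\dots\wedge x_n),
\]
and let $\vec1$ be the all-ones instance, so that $f(\vec1)=0$ and $f'(\vec1)=1$. Each of the following is equivalent to the unsatisfiability of $\varphi$.
\begin{itemize}
\item For $f$: the empty term is the prime implicant explanation of $\vec1$ (DPI); $\vec1$ has no counterfactual (ECO[1]); class $1$ is empty (CIN, EIN[1]); $z$ is irrelevant (IIR); class $1$ is closed under setting $z$ to $1$ (IMO).
\item For $f'$: $\vec1$ is its own minimum-cardinality explanation (EMC[1]); $z$ is mandatory for class $1$ (IMA); the largest distance from $\vec1$ to its class is $0$ (MCP).
\end{itemize}
It remains to represent $f$ and $f'$.

\begin{itemize}
\item {\bf Random forests.} Let $\varphi$ be in 3-CNF and let $1/\gamma=2m-1$. Split the clauses into $m$ groups of at most $\lceil k/m\rceil$. For each group, take a complete tree on $z$ and the features of the group. When $z=0$, it checks the clauses of the group. When $z=1$, it returns $0$ in the case of $f$, and the conjunction of the features of the group in the case of $f'$. Add $m-1$ trees that always vote $0$. This forest represents $f$, respectively $f'$. It has $2m-1$ trees, hence margin $\gamma$, and $2^d\le N\le2^{3k/m}k^{O(1)}$ for fixed $m$. Take $\delta=\eta/8$ and $m\ge4/\eta$. Building the forest and answering $Q$ would then take time $2^{3\eta k/4}k^{O(1)}$, against ETH.

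\item {\bf Perceptrons.} Let each constraint say that exactly one of three distinct features is true. Satisfiability is then {\sf NP}-complete \citep{Sc78}. To the constraint on $x_a,x_b,x_c$, attach the affine form $x_a+x_b+x_c-1-2z$. The models of $f'$ are the common zeros of these forms. Those of $f$ are obtained by adding the form $z$. In either case, call the forms $R_1,\dots,R_K$. They take values in $\{-3,\dots,2\}$.

We use standard polynomial fingerprinting. Choose a prime $p$ with $3K<p\le6K$, and for $t\in\{0,\dots,p-1\}$ define the integer-valued form
\[
L_t=\sum_{j=1}^K(t^{j-1}\bmod p)\,R_j .
\]
The hidden layer has the $2p$ units $[L_t\ge0]$ and $[-L_t\ge0]$. The output unit gives each of them weight $1/(2p)$ and has threshold $1$. If all $R_j$ vanish, the score is $1$. Otherwise, $\sum_jR_jX^{j-1}$ is a nonzero polynomial modulo $p$, so $L_t=0$ for fewer than $K$ values of $t$. The score is then less than $(p+K)/(2p)<2/3$.\qedhere
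\end{itemize}
\end{proof}

Propositions~\ref{prop:five} to~\ref{prop:count} show that, under ETH, ensembles of logarithmic depth with a fixed margin $\gamma<1$ offer exactly eight of the nine queries. By Proposition~\ref{prop:hard}, the best exponent for each of the eight is $\Theta(1/\gamma)$. Tree ensembles and perceptrons, which are on an equal footing in \citep{A21}, are separated as soon as a margin is imposed.

These results extend the tractable cases of \citet{O24} and \citet{B25}, which bound the number $m$ of trees. For a random forest one may always take $\gamma=1/m$. Proposition~\ref{prop:five} then gives back the bound $s^{O(m)}$, and Propositions~\ref{prop:five} to~\ref{prop:count} show that all nine queries are fixed-parameter tractable in $d+1/\gamma$, whatever $m$ is. The first item of Proposition~\ref{prop:hard} is a counterpart of their parameterized hardness results, included to show that our exponents are tight.

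An ensemble with a constant margin is essentially a bounded-error randomized decision tree, and the closest earlier results come from that literature. A lemma of \citet{Si83} implies that a nonempty class has density at least $2^{-d/\gamma}$. Random sampling therefore finds a member when the trees are shallow, but it needs exponential time on the forest of Example~1. The other known route is compilation into one tree. \citet{BLT19} carry it out in time $N^{O(1)}n^{O(d^3)}$, and \citet{C23} show that a tree of quasi-polynomial size exists at any depth.

Compilation cannot yield Proposition~\ref{prop:five}, as a standard example shows. Replace each input of the NAND tree $g$ by the parity of two features. The construction used for Proposition~\ref{prop:count} gives a forest with margin $\gamma$ and size $2^{O(k^{0.754})}$. Against a decision tree, an adversary can answer the first test in each pair arbitrarily, and the second so that $g$ keeps full degree in its remaining inputs. The tree must then read every pair, so it has at least $2^k$ leaves. As $m$ trees with $s$ leaves can be merged into one with $s^m$ leaves, this function has no ensemble of polynomially related size with a bounded number of trees either. Under ETH, Proposition~\ref{prop:count} even excludes polynomial-time compilation into any language that supports counting.

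\section{Conclusion}\label{sec:concl}

The intelligibility gap of \citet{A21} between trees and tree ensembles depends on close votes. With a fixed margin, every one of the nine queries is at most quasi-polynomial. Five are polynomial for arbitrary ensembles, and eight for ensembles of logarithmic depth. Counting remains superpolynomial under ETH.

The margin is required on the whole of $\B^n$, which is stronger than a margin on the training sample. It is also a promise that is hard to check. Indeed, take the random forest for $\overline z\wedge\varphi$ with one tree per clause, padded with trees voting $0$ to $m$ trees in all. If $\varphi$ is unsatisfiable, it has every margin. Otherwise it has no margin above $1/m$, as flipping $z$ in a model shows. Learning methods that guarantee a margin by construction would therefore be of interest.

Two complexity questions remain. The first is whether EMC, ECO and MCP are polynomial for a fixed margin at arbitrary depth. The second is the exact cost of counting at logarithmic depth, where the exponent of $\log N$ in the logarithm of the running time lies between $1.32$ and $2$.

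\end{document}
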